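\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[On the Revenue Cost of Risk Aversion]{On the Revenue Cost of Risk Aversion in Asymmetric First-Price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In symmetric first-price auctions with private values, more risk-averse bidders bid more. We ask how much revenue an increase in risk aversion can cost the seller once symmetry is dropped. We measure the increase by \(K\), the largest factor by which it multiplies a bidder's fear of ruin, \(u/u'\). With independent values on a common interval, the seller keeps at least \(1/K\) of her revenue whenever bid functions are continuous and strictly increasing with a common range. This covers all equilibria if there are two bidders, or if bidders share a utility with nonincreasing absolute risk aversion. For every \(K\) the fraction is best possible, even for two bidders who share a utility. With three bidders and affiliated values there is no floor: every common increase with \(1<K<\infty\), however slight, destroys nearly all revenue under some smooth prior.
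\end{abstract}
\maketitle

\section{Introduction}

Sellers who run first-price auctions are usually told to welcome risk-averse bidders. A higher bid buys protection against losing, risk-averse bidders pay more for protection, and the seller collects the premium.\footnote{The argument goes back to \citet{holt}, \citet{rileysamuelson} and \citet{mr84}.} The theorems behind this advice concern bidders who are alike \textit{ex ante}. In many markets, however, a large regular participant faces small occasional ones.\footnote{\citet{campo} and \citet{aryal} estimate first-price procurement models with asymmetric, risk-averse bidders.} Can risk aversion hurt the seller there, and if so, by how much?

\citet{pw} put the question in sharp form. They show that for a bidder who knows her value, a higher bid is \emph{safer} than a lower one: at any belief, if she prefers the higher bid, she still does after becoming more risk averse. They then prove that equilibrium bids rise type by type, allowing correlation but requiring an exchangeable prior and a symmetric increasing equilibrium. Since the safety ranking uses no symmetry, one might hope that the equilibrium result can do without it as well.

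It cannot. For \emph{every} nontrivial increase in a common risk attitude, there is a two-bidder auction with independent values in which an interval of types bids strictly less (Proposition~\ref{prop:pointwise}). No stronger notion of ``more risk averse'' can therefore restore the ranking. What remains is a quantitative question, and our answer uses the ratio \(u/u'\), known as the fear of ruin. Let \(K\) be the largest factor by which the change in preferences multiplies it.

Our first main result is a floor under independence. For any number of bidders, any value distributions with positive continuous densities on a common interval, and any utilities, the cdfs of the price before and after the change satisfy \(\hat G\le G^{1/K}\). Hence the seller keeps at least \(1/K\) of her revenue (Theorem~\ref{thm:floor}). The result compares equilibria whose bid functions are continuous and strictly increasing with a common range. All equilibria are of this kind if there are two bidders, or if bidders share a utility with nonincreasing absolute risk aversion.

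Our second result is that the floor is exact (Theorem~\ref{thm:tight}). When one of two bidders becomes more risk averse, \(1/K\) is the worst case over priors, whatever the change in her utility. For each \(K\), it is also the worst case for some change that takes both bidders from risk neutrality to the same smooth utility. In particular, two risk-averse bidders with independent values can pay an arbitrarily small fraction of what they would pay if they were risk neutral.

Our third result is that the floor needs independence. Take any change in a common utility with \(1<K<\infty\), such as a move from risk neutrality to constant relative risk aversion of \(0.01\). There are three-bidder auctions with affiliated values in which this change removes as large a share of revenue as we please, whichever equilibria are played (Theorem~\ref{thm:collapse}). The worst-case share of revenue that the seller keeps, given \(1<K<\infty\), is thus
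\[
1\ \text{ (exchangeable priors)},\qquad 1/K\ \text{ (independent priors)},\qquad 0\ \text{ (affiliated priors)}.
\]
The first entry is due to \citet{pw}, and the first two refer to the equilibrium classes just described.

A single force produces these losses. A strong bidder pays only to fend off a rival who is seldom there, and she pays even when he is absent. Risk aversion makes the rival harder to fend off cheaply, so in equilibrium she tries less often. The seller gains at most a little on the rare occasions when the rival appears, and loses on all the others.

The closest precedents concern changes in values. \citet{lebrun98} derives comparative statics for shifts in asymmetric value distributions, and \citet{doni} observe that with binary values, raising risk-neutral bidders' values can lower first-price revenue. Our two-bidder example belongs to the same binary family, which goes back to \citet{mr85}. We know of no earlier bound on the revenue lost to risk aversion in asymmetric auctions, nor of an earlier example of collapse.\footnote{\citet{marechal} study first-price bidding with unequal risk attitudes. \citet{chegale} compare auction formats for general preferences when bidders are \textit{ex ante} symmetric.}

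\section{Auxiliary Results}\label{sec:aux}

We work in the known-values environment of \citet{pw}, with outside options equal to zero and without exchangeability. There are \(n\ge2\) bidders. A \emph{prior} consists of a number \(\bar v>0\) and a continuous, strictly positive density for the values \((V_1,\dots,V_n)\) on \([0,\bar v]^n\). It is \emph{affiliated} if the density is log-supermodular. Each bidder sees her value and submits a nonnegative bid. The highest bidder wins and pays her bid, with ties broken uniformly.

Bidder \(i\) gets \(u_i(V_i-b)\) from winning at price \(b\) and \(u_i(0)=0\) from losing, where \(u_i\colon\mathbb R\to\mathbb R\) is strictly increasing, concave, \(C^1\), and commonly known. After the change her utility is \(\hat u_i=\phi_i\circ u_i\), where \(\phi_i\) is strictly increasing, concave and \(C^1\), with \(\phi_i(0)=0\). Hats always refer to the auction after the change. We drop the subscript when bidders share a utility.

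An \emph{equilibrium} is a profile of measurable bid functions with \(\beta_i(v)\le v\) in which almost every type best responds. We identify profiles that agree almost everywhere. Write \(E(u)\) and \(E(\hat u)\) for the sets of equilibria and \(R(\beta)\) for the expected price. Given \(\beta\), let \(G_i\) be the cdf of \(i\)'s bid, \(H_i\coloneqq\prod_{j\ne i}G_j\), and \(G\coloneqq\prod_jG_j\). Under independence, \(G\) is the cdf of the price.

The payoff \(u_i(v-b)\) is continuous, strictly increasing in \(v\), negative for large \(b\), and has increasing differences. The following existence result therefore applies.

\begin{theorem}[\citealp{rz}]\label{thm:exist}
If the prior is affiliated, and in particular if it is independent, there is an equilibrium in nondecreasing bid functions.
\end{theorem}

Reny and Zamir allow bidders to abstain or to bid above value, but neither occurs here.\footnote{Suppose the essential infimum \(p\) of the highest bid is positive. As the density is positive, some bidder almost surely bids at least \(p\). Her types below \(p\) must never win, so some rival almost surely bids above \(p\). That rival's low types then win with positive probability and lose money. Hence every positive bid wins with positive probability, and almost every type earns a positive payoff.}

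Next, define the \emph{fear of ruin} \citep{ak} at surplus \(x>0\),
\[
M_i(x)\coloneqq\frac{u_i(x)}{u_i'(x)},\qquad\text{so that}\qquad \ln\frac{u_i(y)}{u_i(x)}=\int_x^y\frac{dz}{M_i(z)}.
\]
This is the marginal tradeoff used by \citet{pw}. It is continuous and strictly increasing, with \(M_i(x)\ge x\). Writing \(y=u_i(x)\), we have \(\hat M_i(x)/M_i(x)=\phi_i(y)/(y\phi_i'(y))\). Consequently,
\begin{equation}\label{eq:M}
\hat M_i\ge M_i\qquad\text{and}\qquad \lim_{x\downarrow0}\hat M_i(x)/M_i(x)=1 .
\end{equation}

\begin{definition}
The \emph{size} of the increase in risk aversion is \(K\coloneqq\max_iK_i\), where \(K_i\coloneqq\sup_{x>0}\hat M_i(x)/M_i(x)\in[1,\infty]\).
\end{definition}

We have \(K_i=1\) exactly when \(\hat u_i\) is a multiple of \(u_i\) on \(\mathbb R_+\), in which case nothing relevant has changed. A move from risk neutrality to \((w+x)^{1-\rho}-w^{1-\rho}\) on \(\mathbb R_+\), with wealth \(w>0\) and \(\rho\in(0,1)\), has size \(1/(1-\rho)\).

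\section{Bidding Against Occasional Rivals}\label{sec:rivals}

All of our examples come from one family. A \emph{nested environment} consists of positive numbers \(x_1,\dots,x_n\) and a random variable \(N\) with full support on \(\{1,\dots,n\}\). Bidder \(i\) is \emph{present}, with value \(x_i\), if \(i\le N\). Otherwise her value is zero. Thus bidder 1 is always present, and she has company with probability \(\varepsilon\coloneqq\mathbb P(N\ge2)\).

To turn this into a prior, we add noise. Let \(\bar v=1+\max_ix_i\) and \(\sigma>0\). Given \(N\), draw the \(V_i\) independently, with densities on \([0,\bar v]\) proportional to
\[
\exp\left(-\left(v-x_i\mathbf 1\{i\le N\}\right)^2/\sigma\right).
\]
We call the result the \emph{\(\sigma\)-prior}. Its density is smooth and positive. It is affiliated, because the joint density of \((N,V)\) is log-supermodular and affiliation passes to marginals \citep[Theorem 4]{mw}. When \(n=2\) it is independent, because \(V_1\) does not depend on \(N\).

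As the noise vanishes, equilibria can be described by cdfs \(Q_i\) on \([0,x_i]\), from which present bidders draw their bids independently. If she wins all ties, a present bidder \(i\) who bids \(b\) wins with probability
\[
W_i(b)\coloneqq\mathbb E\Big[\prod\nolimits_{j\le N,\,j\ne i}Q_j(b)\ \Big|\ N\ge i\Big].
\]
Let \(U_i\coloneqq\max_{b\in[0,x_i]}u_i(x_i-b)W_i(b)\) and \(a_i\coloneqq\min\supp Q_i\), and let \(R(Q)\) be the expected highest bid.

\begin{definition}
The profile \(Q\) is a \emph{limit equilibrium} if
\begin{enumerate}
\item[(L1)] \(u_i(x_i-b)W_i(b)=U_i\) for every \(i\) and every \(b\in\supp Q_i\); and
\item[(L2)] for \(i<j\), \(Q_i\) and \(Q_j\) have no common atom \(b<\min\{x_i,x_j\}\) such that \(Q_k(b)>0\) for all \(k\le j\).
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:limit}
Take any equilibria of the \(\sigma\)-priors along a sequence \(\sigma\downarrow0\). Along a subsequence, the bid distributions of present bidders converge weakly to a limit equilibrium \(Q\), and revenue converges to \(R(Q)\).
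\end{lemma}

The proof, in Appendix~\ref{a:limit}, follows the limit arguments of \citet{lebrun02} and \citet{jssz}. By the lemma, a revenue bound for all limit equilibria holds, up to an arbitrarily small error, for all equilibria of the \(\sigma\)-prior once \(\sigma\) is small.

Let \(B\in(0,x_1)\) be the most that bidder 1 would pay to eliminate the risk of company:
\begin{equation}\label{eq:B}
u_1(x_1-B)=(1-\varepsilon)u_1(x_1).
\end{equation}

\begin{lemma}\label{lem:one}
If \(B<x_2\), then in every limit equilibrium \(\supp Q_1\subseteq[0,B]\) and \(U_1=(1-\varepsilon)u_1(x_1)\).
\end{lemma}
\begin{proof}
Bidding zero shows that \(U_1\ge(1-\varepsilon)u_1(x_1)\), which rules out bids above \(B\). Bidder 2 then earns a positive amount by bidding \(B\), so \(U_2>0\). By (L1), \(Q_1(a_2)>0\). If also \(Q_2(a_1)>0\), then \(a_1=a_2\le B\) would be a common atom, contrary to (L2). Hence \(W_1(a_1)=1-\varepsilon\), and \(U_1\le(1-\varepsilon)u_1(x_1)\).
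\end{proof}

\begin{lemma}\label{lem:two}
If \(n=2\) and \(B<x_2\), then in every limit equilibrium
\[
Q_1(b)=\frac{u_2(x_2-B)}{u_2(x_2-b)}\qquad\text{for all }b\in[0,B].
\]
Moreover, \(m\le R(Q)\le m+\varepsilon B\), where \(m\coloneqq\int_0^B(1-Q_1(b))\,db\).
\end{lemma}
\begin{proof}
Here \(W_2=Q_1\) and \(Q_1(B)=1\), so bidder 2 never bids above \(B\). If his highest bid were below \(B\), we would have \(U_1>u_1(x_1-B)\), contrary to Lemma~\ref{lem:one}. Hence \(B\in\supp Q_2\) and \(U_2=u_2(x_2-B)\). It follows that \(Q_1\) is at most the displayed ratio on \([0,B]\), with equality on \(\supp Q_2\).

Suppose \(b\in[0,B)\) lies outside \(\supp Q_2\), and let \(b'\) be the least point of \(\supp Q_2\) above it. The ratio is strictly increasing, so \(Q_1(b')>Q_1(b)\). As \(W_1\) is constant on \([b,b')\), bidder 1 does not bid in \((b,b')\), so she has an atom at \(b'\). By (L2), bidder 2 has none there. But then \(W_1(b')=W_1(b)\), and \(b'\) is not optimal for her. Thus \(\supp Q_2=[0,B]\).

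Finally, \(m\) is bidder 1's mean bid, and bidder 2 adds at most \(B\) to the price when he is present.
\end{proof}

Bidder 1's bids must rise just fast enough to keep her rival indifferent. A more risk-averse rival needs a smaller gain in his chance of winning to justify a higher bid, so her distribution flattens and its mass moves to zero. For example, let \(x_1=100\), \(x_2=2\) and \(\varepsilon=0.01\). With risk-neutral bidders, \(B=1\) and revenue is at least \(1-\ln2>0.30\). If the rival's utility becomes \(1-e^{-x}\), then \(\hat m=1-(1-e^{-1})\ln(1+e)\) and revenue is below \(0.18\).

We will use Lemma~\ref{lem:two} with \(x_1,x_2\) fixed and \(\varepsilon\downarrow0\). Because utilities are \(C^1\), \eqref{eq:B} gives \(B/\varepsilon\to M_1(x_1)\), and \(1-Q_1(b)=(1+o(1))(B-b)/M_2(x_2)\) uniformly on \([0,B]\). Therefore,
\begin{equation}\label{eq:small}
\frac B\varepsilon\to M_1(x_1),\qquad \frac{1-Q_1(0)}\varepsilon\to\frac{M_1(x_1)}{M_2(x_2)},\qquad \frac m{\varepsilon^2}\to\frac{M_1(x_1)^2}{2M_2(x_2)} .
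\end{equation}
This already shows that exchangeability cannot be dropped from Theorem 4.2 of \citet{pw} for any nontrivial pair of utilities.

\begin{proposition}\label{prop:pointwise}
Suppose two bidders share \(u\) and \(\hat u\), with \(K>1\). There is an independent prior such that, for any \(\beta\in E(u)\) and \(\hat\beta\in E(\hat u)\), we have \(\hat\beta_1<\beta_1\) on an interval of types.
\end{proposition}
\begin{proof}
Choose \(x_2\) with \(\hat M(x_2)>M(x_2)\). By \eqref{eq:M}, \(\hat M(x_1)/\hat M(x_2)<M(x_1)/M(x_2)\) for small \(x_1\). By \eqref{eq:small}, \(\hat Q_1(0)>Q_1(0)\) for small \(\varepsilon\). Both cdfs are continuous on \(\mathbb R_+\), so \(\hat Q_1(b)>Q_1(b)\) for some \(b>0\). For small \(\sigma\), Lemma~\ref{lem:limit} gives \(\hat G_1(b)>G_1(b)\) in all equilibria. Bid functions are increasing (Lemma~\ref{lem:regular} below), so an interval of types bids above \(b\) before the change and below \(b\) after it.
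\end{proof}

\section{Equilibrium Analysis: Independent Values}\label{sec:ind}

We now bound the loss. Throughout this section values are independent, with cdfs \(F_1,\dots,F_n\), and utilities may differ across bidders. Our equilibrium class is the asymmetric counterpart of the one in \citet{pw}.

\begin{definition}
An equilibrium is \emph{regular} if the bid functions are continuous and strictly increasing, with a common range \([0,\bar b]\).
\end{definition}

In the leading cases this restricts nothing.

\begin{lemma}\label{lem:regular}
Suppose values are independent. Every equilibrium is regular if \(n=2\), or if bidders share a utility whose fear of ruin is log-concave.
\end{lemma}

For twice-differentiable \(u\), we have \((\ln M)'=1/M-u''/u'\), so nonincreasing absolute risk aversion implies log-concavity. Results of this kind are due to \citet{lebrun99} and \citet{mr03}. Since their assumptions differ somewhat from ours, we give a proof in Appendix~\ref{a:regular}.

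\begin{theorem}\label{thm:floor}
Suppose values are independent, and let \(\beta\in E(u)\) and \(\hat\beta\in E(\hat u)\) be regular. Then
\begin{enumerate}
\item the maximum bid does not fall, and for each \(b\) some bidder \(i\) has \(\hat G_i(b)\le G_i(b)\);
\item \(\hat G(b)\le G(b)^{1/K}\) for all \(b>0\); and
\item \(R(\hat\beta)\ge R(\beta)/K\).
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{a:floor}.
\end{proof}

The bound does not depend on the number of bidders or on how unequal they are. For instance, if risk-neutral bidders acquire a common constant relative risk aversion \(\rho<1\), the seller loses at most the fraction \(\rho\) of her revenue. When \(K\) is an integer, the second part says that the best of \(K\) independent prices from the new auction stochastically dominates one price from the old. The proof uses only surpluses in \((0,\bar v]\), so for a given prior \(K\) may be replaced by the corresponding supremum, which is always finite.

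The argument has two steps. First, the bidders cannot all retreat at the same price, since the retreat would persist all the way down to a bid of zero. Second, at each price we follow the bidder who has retreated least. Her marginal type has no more surplus than before, so her fear of ruin has grown by a factor of at most \(K\). Her first-order condition then requires the logarithm of her chance of winning to be at least \(1/K\) times as steep as it was. Integrating down from the maximum bid gives the result.

\subsection{Tightness}

The two-bidder environment of \S\ref{sec:rivals} turns out to be the worst case.

\begin{theorem}\label{thm:tight}
Let \(n=2\), and suppose \(\liminf_{x\to\infty}\hat M_1(x)/M_1(x)=1\). For every \(\eta>0\), there is an independent prior such that
\[
R(\hat\beta)\le\left(1/K_2+\eta\right)R(\beta)\qquad\text{for all }\beta\in E(u)\text{ and }\hat\beta\in E(\hat u).
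\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:two}, for small \(\varepsilon\), limit revenue is at least \(m>0\) before the change and at most \(\hat m+\varepsilon\hat B\) after it. By \eqref{eq:small},
\[
\lim_{\varepsilon\downarrow0}\frac{\hat m+\varepsilon\hat B}{m}
=\left(\frac{\hat M_1(x_1)}{M_1(x_1)}\right)^2\left(\frac{M_2(x_2)}{\hat M_2(x_2)}+\frac{2M_2(x_2)}{\hat M_1(x_1)}\right).
\]
Choose \(x_2\) with \(M_2(x_2)/\hat M_2(x_2)<1/K_2+\eta\). By the hypothesis and \(\hat M_1(x_1)\ge x_1\), the right side is below \(1/K_2+\eta\) for a suitable large \(x_1\). Now take \(\varepsilon\) small, then \(\sigma\) small, and apply Lemma~\ref{lem:limit}.
\end{proof}

The hypothesis holds trivially when only bidder 2 becomes more risk averse. In that case, Theorems~\ref{thm:floor} and~\ref{thm:tight} show that the infimum of \(R(\hat\beta)/R(\beta)\) over independent priors is exactly \(1/K\), whatever the change. Nor does tightness rely on differences in preferences.

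\begin{corollary}
For every \(K\in(1,\infty)\), there is a smooth \(\hat u\) with decreasing absolute risk aversion such that the move from risk neutrality to \(\hat u\) has size \(K\) and, when both of two bidders make this move, the infimum of \(R(\hat\beta)/R(\beta)\) over independent priors is \(1/K\).
\end{corollary}
\begin{proof}
Let \(\hat u(x)=x+c(1-e^{-x})\) with \(c>0\). Its absolute risk aversion, \(c/(c+e^x)\), is decreasing, and
\[
\frac{\hat M(x)}{M(x)}=\frac{1+c(1-e^{-x})/x}{1+ce^{-x}}\to1\qquad\text{as }x\to\infty .
\]
The logarithm of this ratio is \(1\)-Lipschitz in \(c\) and vanishes at \(c=0\). The size is therefore finite, continuous in \(c\), and tends to \(1\) as \(c\downarrow0\). For \(c>1\), setting \(x=\ln c\) shows that it exceeds \((c-1)/(2\ln c)\). Hence every \(K\in(1,\infty)\) occurs. Apply Lemma~\ref{lem:regular} and Theorems~\ref{thm:floor} and~\ref{thm:tight}.
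\end{proof}

\section{Equilibrium Analysis: Affiliated Values}\label{sec:aff}

Theorem~\ref{thm:floor} says that a large loss requires a large change in preferences. Since correlation is harmless in the symmetric result of \citet{pw}, one might expect the same under affiliation. Instead, an arbitrarily small change can be ruinous.

\begin{theorem}\label{thm:collapse}
Suppose three bidders share \(u\) and \(\hat u\), with \(K>1\) and
\begin{equation}\label{eq:growth}
\liminf_{x\to\infty}\hat M(x)/M(x)^2=0 .
\end{equation}
For every \(\eta>0\), there is a smooth affiliated prior such that \(E(u)\) and \(E(\hat u)\) are nonempty and
\[
R(\hat\beta)<\eta R(\beta)\qquad\text{for all }\beta\in E(u)\text{ and }\hat\beta\in E(\hat u).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{a:collapse}.
\end{proof}

Because \(M(x)\ge x\), condition \eqref{eq:growth} holds whenever \(K<\infty\). Thus every nontrivial common change for which Theorem~\ref{thm:floor} gives a prior-free floor has none under affiliation. The condition also holds when constant absolute risk aversion rises from \(\alpha>0\) to any level below \(2\alpha\).

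The example is a nested environment with \(x_3<x_2\) and \(x_1\) very large. Bidder 2 is rarely present, but when he is, bidder 3 joins him with a probability \(q\) that is not small. Leaving bidder 1 aside, bidder 2 can win for sure by bidding \(x_3\), or bid almost nothing and hope that bidder 3 is absent. The first bid is the safer one, and we choose \(q\) so that the change in preferences reverses his ranking:
\begin{equation}\label{eq:switch}
\frac{u(x_2-x_3)}{u(x_2)}<1-q<\frac{\hat u(x_2-x_3)}{\hat u(x_2)} .
\end{equation}
Before the change, bidder 2 sometimes bids low. Bidder 1 finds these bids worth beating, and her payments make up almost all of the revenue. After the change, bidder 2 always bids \(x_3\). Beating him is now too expensive, so bidder 1 bids zero, and the seller is paid only when bidder 2 appears. Bidder 2 responds to risk aversion just as the safety ranking predicts, and it is this response that costs the seller. Correlation matters because it lets bidder 3 be a serious threat to bidder 2 while remaining a remote one to bidder 1.

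We do not settle three cases: two bidders with affiliated values; affiliated values with changes that violate \eqref{eq:growth}; and the exact worst case under independence for each particular common change outside the scope of Theorem~\ref{thm:tight}.

\appendix

\section{Omitted Proofs}

\subsection{Lemma~\ref{lem:limit} Proof}\label{a:limit}

\begin{proof}
Let \(X_i\) be \(i\)'s bid and \(I\) the winner. The vector \((N,V,X,I)\) takes values in a fixed compact set, so its law converges weakly along a subsequence. In the limit, \(V_i=x_i\mathbf 1\{i\le N\}\), and the closed conditions \(X_i\le V_i\) and \(X_I=\max_jX_j\) still hold. In particular, absent bidders bid zero. For each \(\sigma\), bids are independent given \(N\), and the conditional law of \(X_i\) is the same for all \(N\ge i\). The same is true in the limit, where we call this law \(Q_i\). Revenue converges to \(R(Q)\) because \(\max_jX_j\) is continuous.

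For each \(\sigma\), bidder \(i\) cannot gain by switching to a bid \(b\) on the event \(\{V_i>x_i/2\}\). This event differs from \(\{N\ge i\}\) with vanishing probability. If \(b\in(0,x_i)\) is not an atom of any \(Q_j\), passing to the limit gives
\[
\mathbb E\left[u_i(x_i-X_i)\mathbf 1\{I=i\}\mid N\ge i\right]\ge u_i(x_i-b)W_i(b).
\]
By right-continuity this holds on \([0,x_i)\), and it is trivial at \(b=x_i\). Therefore,
\begin{align*}
U_i&\le\mathbb E\left[u_i(x_i-X_i)\mathbf 1\{I=i\}\mid N\ge i\right]\\
&\le\mathbb E\left[u_i(x_i-X_i)\mathbf 1\{X_i=\max\nolimits_jX_j\}\mid N\ge i\right]
=\int u_i(x_i-b)W_i(b)\,dQ_i(b)\le U_i,
\end{align*}
and equality holds throughout.

Equality in the last step says that \(Q_i\)-almost every bid attains \(U_i\). The set of such bids is closed, because \(W_i\) is upper semicontinuous. This proves (L1). Equality in the second step says that a present bidder almost surely wins whenever her bid is weakly highest and below her value. If (L2) failed for \(i<j\), then with positive probability \(N=j\) and both \(i\) and \(j\) would have to win.
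\end{proof}

\subsection{Lemma~\ref{lem:regular} Proof}\label{a:regular}

\begin{proof}
Fix an equilibrium. Let \(S_i\coloneqq\supp G_i\), and let \(\bar b\) be the largest point of \(\bigcup_iS_i\). Since \(G_i\ge F_i\), each \(G_i\) is positive on \((0,\infty)\), and \(0\in S_i\). The function
\[
\Pi_i(v)\coloneqq\max_{b\in[0,v]}u_i(v-b)H_i(b)
\]
is continuous, and positive for \(v>0\). Type \(v\) can approach this payoff by bidding just above a maximizer. Hence almost every type attains it, and loses a tie with probability zero. Let \(\Gamma_i\) be the support of \((V_i,\beta_i(V_i))\). By upper semicontinuity, \(u_i(v-b)H_i(b)=\Pi_i(v)\) for all \((v,b)\in\Gamma_i\).

\begin{claim}
Each \(G_i\) is atomless, and each \(H_i\) is strictly increasing on \([0,\bar b]\).
\end{claim}
\begin{proof}
Suppose \(G_j\) has an atom at \(b\). If \(b=0\), then \(\Pi_j>0\) requires \(H_j(0)>0\), so \(j\) loses ties with positive probability, a contradiction. If \(b>0\), then \(H_i\) jumps at \(b\) for each \(i\ne j\). Bidder \(i\) has no atom at \(b\), as she would lose ties. Nor can \(S_i\) accumulate at \(b\) from below, as some limiting type \(v\ge b\) would have
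\[
0<\Pi_i(v)=u_i(v-b)H_i(b-)<u_i(v-b)H_i(b).
\]
So \(H_j\) is constant on some interval \([b',b]\) with \(b'<b\), and \(j\) would not bid \(b\).

Now suppose \(H_i\) is constant on \([b,b']\), with \(b<b'\le\bar b\). Then \(i\) does not bid in \((b,b']\), so no bidder has mass there. Whoever makes the lowest bid in \(\bigcup_jS_j\cap[b',\bar b]\) would win as often by bidding \(b\), a contradiction.
\end{proof}

If \((v,b),(v',b')\in\Gamma_i\) with \(v<v'\) and \(b>b'\), optimality gives
\[
\int_{b'}^b\frac{dz}{M_i(v-z)}\le\ln\frac{H_i(b)}{H_i(b')}\le\int_{b'}^b\frac{dz}{M_i(v'-z)},
\]
which is impossible because \(M_i\) is strictly increasing. As there are no atoms, it follows that \(G_i(b)=F_i(v)\) on \(\Gamma_i\). So \(\xi_i\coloneqq F_i^{-1}\circ G_i\) is continuous and nondecreasing, and each \(b\in S_i\) is optimal for type \(\xi_i(b)\).

It suffices to show that \(S_i=[0,\bar b]\) for every \(i\), since \(\beta_i\) is then the inverse of \(\xi_i\) almost everywhere. For \(n=2\), this follows from the claim. Assume from now on that bidders share a log-concave \(M\).

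Positive types earn positive payoffs, so \(\xi_i(b)>b\) on \(S_i\setminus\{0\}\), and \(\bar b<\bar v\). As \(\xi_i\) is locally constant off \(S_i\), the inequality extends to \((0,\bar b]\). Thus
\[
c_i(b)\coloneqq1/M(\xi_i(b)-b)
\]
is continuous and positive there. For positive \(b\in S_i\) and \(b<b'<\xi_i(b)\), optimality gives
\begin{equation}\label{eq:up}
\ln\frac{H_i(b')}{H_i(b)}\le\int_b^{b'}\frac{dz}{M(\xi_i(b)-z)} .
\end{equation}
By the claim, each \(b\in[0,\bar b]\) lies in two supports, say \(S_i\) and \(S_j\). An increment of \(\ln G\) is at most the sum of the increments of \(\ln H_i\) and \(\ln H_j\). So \eqref{eq:up} shows that \(\ln G\), and hence each \(\ln G_k\), is locally Lipschitz on \((0,\bar b]\).

Let \(r_i\coloneqq(\ln G_i)'\ge0\), \(\lambda\coloneqq\sum_ir_i\), and \(A(b)\coloneqq\{i\colon b\in S_i\}\). For almost every \(b\), the first-order conditions give \(r_i=\lambda-c_i\) for \(i\in A(b)\), while \(r_i=0\) otherwise. Thus \(\lambda>0\), and summing yields
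\begin{equation}\label{eq:share}
\sum\nolimits_{j\in A(b)}\left(1-c_j/\lambda\right)^+=1 .
\end{equation}
Let \(\lambda^*(b)\) be the unique positive solution of \(\sum_{j=1}^n(1-c_j/\lambda^*)^+=1\). It is continuous, and \(\lambda\ge\lambda^*\) almost everywhere.

Call a component of \([0,\bar b]\setminus S_i\) a \emph{gap}. Take one, with endpoints \(b_1<b_2\), and let \(v\) be the value of \(\xi_i\) on it. We have \(b_1\in S_i\), and \(b_1>0\) because \(G_i\) is atomless and positive on \((0,\infty)\). On \([b_1,b_2]\), define
\[
Z(b)\coloneqq\sum_{j=1}^n\left(1-\frac{c_j(b)}{c_i(b)}\right)^+=\sum_{j=1}^n\left(1-\frac{M(v-b)}{M(\xi_j(b)-b)}\right)^+ .
\]
Then \(Z-1\) has the sign of \(c_i-\lambda^*\). By \eqref{eq:up}, \(\int_{b_1}^b(\lambda-c_i)\le0\) throughout the gap. So \(\lambda^*(b_1)\le c_i(b_1)\), that is, \(Z(b_1)\ge1\). This forces \(v<\bar v\), so \(b_2\in S_i\) as well. Type \(v\) is then indifferent between the two endpoints:
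\begin{equation}\label{eq:indiff}
\int_{b_1}^{b_2}(\lambda-c_i)=0 .
\end{equation}

By log-concavity, \(M(v-b)/M(y-b)\) is nonincreasing in \(b\) for each \(y>v\). Hence every term of \(Z\) is nondecreasing, and \(c_i\ge\lambda^*\) on the gap. This applies to every gap of every bidder, so the terms with \(j\notin A(b)\) vanish from the equation defining \(\lambda^*\). Comparing with \eqref{eq:share}, we get \(\lambda=\lambda^*\) almost everywhere.

Finally, at almost every point of the gap some \(j\) has \(r_j>0\). There \(c_j<\lambda\le c_i\), so \(\xi_j>v\), and the \(j\)th term of \(Z\) is strictly larger at all later points. Thus \(Z>1\) on \((b_1,b_2)\), and \(c_i>\lambda\) almost everywhere on it. This contradicts \eqref{eq:indiff}, so there are no gaps.
\end{proof}

\subsection{Theorem~\ref{thm:floor} Proof}\label{a:floor}

\begin{proof}
Let \([0,\bar b]\) be the range of \(\beta\), and let \(\xi_i\coloneqq F_i^{-1}\circ G_i\) be \(i\)'s inverse bid function, which equals \(\bar v\) above the maximum bid. By continuity every type best responds. Positive types earn positive payoffs, so \(\xi_i(b)>b\) on \((0,\bar b]\). For nearby \(b<b'\) in this interval, optimality for types \(\xi_i(b')\) and \(\xi_i(b)\) gives
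\[
\int_b^{b'}\frac{dz}{M_i(\xi_i(b')-z)}\le\ln\frac{H_i(b')}{H_i(b)}\le\int_b^{b'}\frac{dz}{M_i(\xi_i(b)-z)} .
\]
On \((0,\infty)\), define
\[
t_i\coloneqq-\ln G_i,\qquad T\coloneqq\sum\nolimits_jt_j=-\ln G,\qquad w_i\coloneqq T-t_i=-\ln H_i .
\]
The two inequalities show that \(w_i\) is \(C^1\) on \((0,\bar b]\), with
\begin{equation}\label{eq:foc}
-w_i'(b)=\frac1{M_i(\xi_i(b)-b)} .
\end{equation}
Moreover, \(w_i=0\) on \([\bar b,\infty)\), and \(w_i(b)\to\infty\) as \(b\downarrow0\). The same facts hold for \(\hat\beta\), with its own maximum bid.

We will twice use the following observation. The minimum or maximum of finitely many locally Lipschitz functions is locally Lipschitz, and at almost every point its derivative equals that of any function attaining it.

\begin{claim}\label{cl:slide}
There is no \(b_0>0\) such that \(w_i(b_0)>\hat w_i(b_0)\) for all \(i\).
\end{claim}
\begin{proof}
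Suppose there is. Then \(b_0<\bar b\). We compare \(\hat\beta\) with a translate of \(\beta\).\footnote{Sliding one solution of the equilibrium system against another is a device of \citet{lebrun06}.} Choose \(\delta\in(0,\bar b-b_0)\) so small that
\[
\Psi(b)\coloneqq\min_i\left[w_i(b+\delta)-\hat w_i(b)\right]
\]
is positive at \(b_0\). Since \(w_i(\delta)\) is finite, \(\Psi(b)\to-\infty\) as \(b\downarrow0\). Let \(b_1\) be the largest zero of \(\Psi\) below \(b_0\).

Take \(b\in(b_1,b_0)\), and write \(d_j=t_j(b+\delta)-\hat t_j(b)\) and \(D=\sum_jd_j\). The \(j\)th term in the minimum is \(D-d_j>0\). Summing over \(j\) gives \((n-1)D>0\). A minimizing index \(i\) has the largest \(d_i\), so \(d_i>0\), which means \(\xi_i(b+\delta)<\hat\xi_i(b)\). By \eqref{eq:M}, \eqref{eq:foc} and the monotonicity of \(M_i\), wherever \(\hat w_i\) is differentiable we have
\[
-\hat w_i'(b)\le\frac1{\hat M_i(\hat\xi_i(b)-b)}\le\frac1{M_i(\xi_i(b+\delta)-b-\delta)}=-w_i'(b+\delta).
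\]
(The first step is an equality below the maximum bid of \(\hat\beta\). Above it, the left side is zero.) Thus \(\Psi'\le0\) almost everywhere on \((b_1,b_0)\), and \(\Psi(b_0)\le\Psi(b_1)=0\), a contradiction.
\end{proof}

The first part of the theorem follows. Indeed, if the maximum bid fell, any \(b_0\) between the two maxima would violate Claim~\ref{cl:slide}. So would any \(b_0\) with \(\hat G_i(b_0)>G_i(b_0)\) for all \(i\).

The other parts are trivial if \(K=\infty\), so let \(K<\infty\). On \((0,\bar b]\), define
\[
\Phi\coloneqq\max_i\left[w_i-\hat w_i\right]=T-\hat T-\min_i\left[t_i-\hat t_i\right].
\]
By the first part, the last minimum is nonpositive. Hence \(\Phi\ge T-\hat T\), and any maximizing index \(i\) satisfies \(\hat\xi_i(b)\le\xi_i(b)\). Also by the first part, \eqref{eq:foc} holds for \(\hat\beta\) on \((0,\bar b)\). For a maximizing \(i\), therefore,
\[
-\hat w_i'(b)=\frac1{\hat M_i(\hat\xi_i(b)-b)}\ge\frac1{\hat M_i(\xi_i(b)-b)}\ge\frac1{KM_i(\xi_i(b)-b)}=-\frac{w_i'(b)}K .
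\]
The function \(T=\sum_jw_j/(n-1)\) is \(C^1\) on \((0,\bar b]\), and \(-w_i'\le-T'\) because \(t_i\) is nonincreasing. So, almost everywhere,
\[
-\Phi'\le\left(1-\frac1K\right)(-w_i')\le\left(1-\frac1K\right)(-T').
\]
Since \(\Phi(\bar b)\le0=T(\bar b)\), integrating from \(b\) to \(\bar b\) gives
\[
T(b)-\hat T(b)\le\Phi(b)\le\left(1-\frac1K\right)T(b).
\]
That is, \(\hat T\ge T/K\), or \(\hat G\le G^{1/K}\), on \((0,\bar b]\). Above \(\bar b\) we have \(G=1\), so the second part holds.

For the third part, concavity gives \(1-y^{1/K}\ge(1-y)/K\) on \([0,1]\). Hence
\[
R(\hat\beta)=\int_0^\infty(1-\hat G)\ge\frac1K\int_0^\infty(1-G)=\frac{R(\beta)}K .\qedhere
\]
\end{proof}

\subsection{Theorem~\ref{thm:collapse} Proof}\label{a:collapse}

\begin{proof}
Choose \(x_2\) with \(\hat M(x_2)>M(x_2)\), and let \(x_3=x_2/2\). Then \(\int_{x_2-x_3}^{x_2}1/M>\int_{x_2-x_3}^{x_2}1/\hat M\), so some \(q\in(0,1)\) satisfies \eqref{eq:switch}. By continuity, we may fix \(\delta\in(0,x_3/2)\) with
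\begin{equation}\label{eq:delta}
(1-q)u(x_2-\delta)>u(x_2-x_3+\delta).
\end{equation}
Set
\[
\gamma\coloneqq\frac{u(\delta)}{u(x_3)},\qquad \theta\coloneqq\frac{(1-q)\gamma}2,\qquad C\coloneqq\frac{\theta^2}{2M(x_2)} .
\]
These positive constants do not depend on \(x_1\) or \(\varepsilon\), which we choose last.

Let \(N\) equal \(1\), \(2\) and \(3\) with probabilities \(1-\varepsilon\), \(\varepsilon(1-q)\) and \(\varepsilon q\). Then
\[
W_1=1-\varepsilon+\varepsilon Q_2\cdot(1-q+qQ_3),\qquad W_2=Q_1\cdot(1-q+qQ_3),\qquad W_3=Q_1Q_2 .
\]

\begin{claim}\label{cl:after}
If \(\hat B\le\delta\), every limit equilibrium under \(\hat u\) has revenue \(\varepsilon x_3\).
\end{claim}
\begin{proof}
Let \(Q\) be such a limit equilibrium. By Lemma~\ref{lem:one}, bidder 1 bids at most \(\delta\), so \(W_2(x_3)=1\). Bidder 2 therefore never bids above \(x_3\), and by \eqref{eq:switch},
\[
U_2\ge\hat u(x_2-x_3)>(1-q)\hat u(x_2).
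\]
By (L1), \(W_2(a_2)>1-q\), so \(Q_1(a_2)>0\) and \(Q_3(a_2)>0\).

Suppose \(a_2<x_3\). Any bid in \((a_2,x_3)\) gives bidder 3 a positive payoff, so (L1) implies \(Q_2(a_3)>0\). Then \(a_2=a_3\) is a common atom of \(Q_2\) and \(Q_3\) at which \(Q_1\) is positive, contrary to (L2). Hence bidder 2 bids \(x_3\) for sure. It follows that \(W_1\) is constant on \([0,\delta]\), so bidder 1 bids zero. The price is \(x_3\) if \(N\ge2\) and zero otherwise.
\end{proof}

\begin{claim}\label{cl:before}
If \(B\le\delta\), every limit equilibrium under \(u\) has revenue at least \(CB^2\).
\end{claim}
\begin{proof}
We first show that bidder 2 often bids below all of bidder 3's bids. By Lemma~\ref{lem:one}, bidder 1 bids at most \(\delta\), so \(U_2\ge(1-q)u(x_2-\delta)\). By \eqref{eq:delta}, bidder 2 always bids below \(x_3-\delta\). So does bidder 1, and thus \(U_3\ge u(\delta)\). By (L1),
\[
a_3<x_3\qquad\text{and}\qquad Q_1(a_3)Q_2(a_3)\ge\gamma .
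\]
Let \(b^*\coloneqq\min\{b\colon Q_2(b)\ge\gamma/2\}\). Then \(b^*\in\supp Q_2\) and \(b^*\le a_3\). If \(Q_3(b^*)>0\), then \(b^*=a_3\) is an atom of \(Q_3\). It is also an atom of \(Q_2\), since \(Q_2(b^*-)\le\gamma/2<Q_2(a_3)\). This violates (L2). Hence \(Q_3(b^*)=0\).

Next, we show that \(b^*\ge\theta B\). This is clear if \(b^*\ge B\). Otherwise, \(W_1(b^*)\ge1-\varepsilon+\varepsilon\theta\), and Lemma~\ref{lem:one} gives
\[
u(x_1-b^*)\le\frac{1-\varepsilon}{1-\varepsilon+\varepsilon\theta}\,u(x_1)\le(1-\varepsilon\theta)u(x_1)\le u(x_1-\theta B),
\]
where the last step uses concavity and \eqref{eq:B}.

Finally, \(b^*\) is optimal for bidder 2, and \(Q_3=0\) on \([0,b^*]\). So for \(b\le b^*\) we have \(u(x_2-b)Q_1(b)\le u(x_2-b^*)\), and by concavity,
\[
1-Q_1(b)\ge\frac{u(x_2-b)-u(x_2-b^*)}{u(x_2-b)}\ge\frac{b^*-b}{M(x_2)} .
\]
Revenue is at least bidder 1's mean bid, which is therefore at least \((b^*)^2/(2M(x_2))\ge CB^2\).
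\end{proof}

It remains to choose \(x_1\) and \(\varepsilon\). Given \(z>0\), let
\[
\ell\coloneqq\frac\delta{2\hat M(z)},\qquad \varepsilon\coloneqq1-e^{-\ell}\le\ell,\qquad x_1\coloneqq z+\ell M(z).
\]
Equation \eqref{eq:B} and its counterpart for \(\hat u\) become
\[
\int_{x_1-B}^{x_1}\frac{dy}{M(y)}=\ell=\int_{x_1-\hat B}^{x_1}\frac{dy}{\hat M(y)} .
\]
Since \(\hat M\ge M\), we have \(B\le\hat B\). Since \(\int_z^{x_1}1/M\le\ell\), we have \(B\ge\ell M(z)\). Since \(\hat M\le\hat M(z)\) below \(z\), the interval \([x_1-\hat B,x_1]\) extends at most \(\ell\hat M(z)\) below \(z\). Altogether,
\[
\ell M(z)\le B\le\hat B\le\ell M(z)+\ell\hat M(z)\le\delta .
\]
Claims~\ref{cl:after} and~\ref{cl:before} both apply, and the ratio of limit revenues is at most
\[
\frac{\varepsilon x_3}{CB^2}\le\frac{x_3}{C\ell M(z)^2}=\frac{2x_3}{C\delta}\cdot\frac{\hat M(z)}{M(z)^2} .
\]
By \eqref{eq:growth}, some \(z\) makes this less than \(\eta\). By Lemma~\ref{lem:limit}, the inequality in the theorem then holds for all equilibria of the \(\sigma\)-prior once \(\sigma\) is small. Equilibria exist by Theorem~\ref{thm:exist}.
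\end{proof}

\end{document}
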